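# Learning to Execute Sparse Web-Service Tasks: Mistake Bounds and Approximation Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an agent that chooses inputs for a web service subject to $k$ unknown links among $m$ candidates, and is shown a valid input whenever it errs. Links have bounded arity. In each episode, a link is either vacuous or given by a table from a fixed language $\Gamma$. We show that the mistakes of an efficient agent, meaning one computed by polynomial-size circuits, are governed by the approximability of the minimum constraint satisfaction problem MinCSP($\Gamma$). An $\alpha$-approximation yields at most $\alpha k\log_2(m/k)$ mistakes. Conversely, any efficient deterministic agent with at most $\beta k\ln m$ mistakes yields an efficient $O(\beta\log\beta)$-approximation on polynomially smaller instances. Such an agent can therefore attain $O(k\log m)$ mistakes exactly when an efficient constant-factor approximation exists. For languages with equality, we also characterize when efficient agents, randomized or not, can attain $\mathrm{poly}(k,\log m)$ mistakes. For parity tables they cannot unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, although these tasks are easy to execute once known.

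**Keywords:** web services, apprenticeship learning, mistake bounds, constraint satisfaction, approximation algorithms

## 1. Introduction

A person who books a trip through web services sees far more data than the booking depends on. Earlier calls return lists of flights, lists of approved hotels and tables of package deals, and only a few of these restrict what may go into the final form. An agent that learns the task by watching must find those few among many accidental relationships, and each of its errors costs the person another demonstration.

Walsh, Littman and Borgida [25] model this situation with *task graphs*, whose edges are relations between the objects in a task. Their Task Graph Learning Algorithm (TGLA) keeps every edge that no trace has refuted, so its mistake bound is the number of candidate edges. They separately consider *input selection*, the problem of finding inputs that satisfy a given graph, and show that it can be NP-hard. In their analysis, learning determines the number of traces and input selection determines the running time.

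We ask whether an agent can pay only for the edges that the task really has, while still choosing its inputs efficiently. Suppose that $k$ of $m$ candidate edges matter. Winnow [21] learns to *recognize* valid inputs with $O(k\log m)$ mistakes. An apprentice must also *produce* them, including in the early episodes when its candidate edges contradict one another.

It turns out that the two costs can then no longer be separated. The relevant problem is to choose inputs that violate the least weight of edges. Its best approximation ratio determines, up to the logarithm of that ratio, the factor by which an efficient deterministic agent must exceed $k\log m$ mistakes. Our setting has edges of bounded arity that can be evaluated at the time of the call and may be vacuous in some episodes. "Efficient" means computable by polynomial-size circuits. We prove the following.

- An $\alpha$-approximate selector gives at most $\alpha k\log_2(m/k)$ mistakes (Proposition 1). When equality is the only relation between inputs, this gives a polynomial-time agent within a factor $1.71$ of the best deterministic worst-case bound, for $m/k$ a power of two.
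- Every efficient deterministic agent with $\beta k\ln m$ mistakes, whatever its internal representation, yields an efficient $O(\beta\log\beta)$-approximate selector for polynomially smaller instances (Proposition 3). This is the main result.
- If equality is among the relations, an efficient agent can attain $\mathrm{poly}(k,\log m)$ mistakes exactly when nearly satisfiable instances can be nearly satisfied, in a quantitative sense (Proposition 4). This covers randomized agents.

Recent work on learning with multiple correct answers [14,23] determines mistake bounds when computation is unlimited. To our knowledge, these are the first such characterizations for computationally bounded agents.

Section 2 defines the problem. Section 3 gives the learning algorithm, and Section 4 gives the converses, which are proved in the appendices. Section 5 applies the results to specific relations. We then treat changing tasks and discuss related work.

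## 2. Terminology and Representation

In the booking example, one candidate edge says that the hotel comes from the approved list. Another says that the flight and the hotel come from the same row of the package table. The inputs named by an edge are fixed, but the list or table behind it changes from one trip to the next.

### 2.1. The Learning Problem

Fix a maximum arity $r$.

**Definition 1.** A *language* $\Gamma$ is a set of pairs $(D,R)$, where $D$ is a finite nonempty set of objects and $R\subseteq D^i$ is a *table* with $1\le i\le r$. For each $D$ that occurs, the full tables $D^i$ are included. The language *has equality* if it also includes the equality relation on each such $D$. Domains and tables are listed explicitly.

**Definition 2.** A *schema* has $n$ input nodes and $m\ge3$ *links*. Each link has a *scope*, which is a tuple of at most $r$ input nodes. A *context* specifies a domain $D$ and gives each link a table of $\Gamma$ over $D$ of matching arity. A link with a full table is *idle*. For an input $x\in D^n$, let $V(x)$ be the set of links whose table does not contain the values of $x$ on their scope. A *task* is a set $H$ of $k\ge1$ links, and $x$ is *valid* if $V(x)\cap H=\emptyset$.

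**Definition 3.** A *learner* for $\Gamma$ is given a schema, but neither $H$ nor $k$. In each episode it receives a context that admits a valid input, and chooses an input $x$. If $x$ is invalid, the teacher announces a *mistake* and shows a valid input $y$, the *trace*. A mistake bound must hold for all schemas, tasks, contexts and traces. Learners are deterministic unless stated otherwise.

An algorithm is *efficient* if it is computed by circuits of size polynomial in the length of its input. For a learner, that input is the schema, the history and the current context. A randomized learner may also read a random tape. We read malformed outputs as a fixed default input, so a learner can be run on any history.

### 2.2. Connection to Task Graphs

An edge between one input and observed nodes is a unary link, whether its label is *member*, *min*, *count* or a date comparison. An edge between two inputs is a binary link.

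Conversely, every schema arises from a task graph. Give each link its own observed list, whose members are the rows of its table. A unary link is then a *member* edge. A binary link is a *SameSelection* edge, read as saying that some row supplies both values. Larger arities use the hyperedges that [25] permits. The resulting graph has polynomially many further candidate edges, which changes $\log m$ by a constant factor.

We depart from [25] in three ways. Only wrong inputs count as mistakes. Each input is a single object from a listed set. Edges that look ahead to outputs not yet seen are excluded. Our lower bounds also use the fact that a list or table can make its link idle.

### 2.3. Input Selection with Penalties

**Definition 4.** An instance of MinCSP($\Gamma$) consists of a domain $D$ and $s$ constraints, each with a scope, a table of $\Gamma$ and a nonnegative integer weight. The *cost* of an assignment is the weight of the constraints it violates. We write $\mathrm{OPT}$ for the least cost and $W$ for the total weight. An *$\alpha$-approximation* returns an assignment of cost at most $\alpha\cdot\mathrm{OPT}$, where the integer $\alpha\ge1$ may depend on $s$.

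Weights are written in binary, and rational weights are handled by scaling.

## 3. Learning with an Approximate Selector

TGLA learns only from the links that the teacher violates. A mistake also reveals that one of the links violated by the agent is real. Algorithm 1 uses both facts. It applies the update of Joshi et al. [14] to individual links, in the manner of Winnow, with a step size matched to the quality of the selector.

**Algorithm 1** Weighted Task Learning

1. Set $w_e=1$ for every link $e$.
2. **for** each episode **do**
3. &emsp;Choose $x$ by running an $\alpha$-approximation on the $m$ links with weights $w$.
4. &emsp;**if** the teacher shows a trace $y$ **then**
5. &emsp;&emsp;Multiply $w_e$ by $1+1/\alpha$ for each $e\in V(x)\setminus V(y)$.
6. &emsp;&emsp;Set $w_e=0$ for each $e\in V(y)$.

Intuitively, the weight that the trace removes pays for the promotion.

**Proposition 1.** *Algorithm 1 makes at most*
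$$\frac{k\ln(m/k)}{\ln(1+1/\alpha)}\le \alpha k\log_2(m/k)$$
*mistakes, and never more than $m-k$. It is efficient, or runs in polynomial time, whenever its selector does.*

*Proof.* At a mistake, $w(V(x))\le\alpha\,\mathrm{OPT}\le\alpha\, w(V(y))$. Line 5 adds at most $w(V(x))/\alpha$ to the total weight, and line 6 removes $w(V(y))$. The total therefore stays at most $m$.

No link of $H$ is ever zeroed, and each mistake promotes at least one. After $M$ mistakes, the inequality of arithmetic and geometric means gives
$$(1+1/\alpha)^M\le\prod_{e\in H}w_e\le(m/k)^k.$$
Together with $(1+1/\alpha)^\alpha\ge2$, this proves the displayed bound.

A mistake also implies $w(V(x))>0$, and hence $w(V(y))>0$. So each mistake zeroes a new link outside $H$, and $M\le m-k$. In particular, the weights have polynomially many bits. □

With an exact selector, even the leading constant is right.

**Proposition 2.** *Let $m=k2^d$. With one input node and $m$ member links, every deterministic learner can be forced to make $k\log_2(m/k)$ mistakes.*

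*Proof.* Take $D=\{0,1\}$, split the links into $k$ groups of size $2^d$, and treat the groups in turn. While a group has several survivors, give half of them the list $\{0\}$ and half the list $\{1\}$, leaving all other links idle. When the learner chooses $x$, show $1-x$ and keep the half with list $\{1-x\}$. The last survivors of the groups form a task consistent with all $kd$ mistakes. □

## 4. Selecting Inputs with a Learner

A learner need not use weights or solve any optimization problem, so the factor $\alpha$ might seem particular to Algorithm 1. We now show that a factor of nearly this size is unavoidable.

### 4.1. Bounds Linear in the Size of the Task

**Proposition 3.** *Let $\beta(m)\ge2$ be integer-valued and polynomially bounded. Suppose an efficient deterministic learner for $\Gamma$ makes at most $\beta(m)\,k\ln m$ mistakes. Then MinCSP($\Gamma$) has an efficient $O(b\log b)$-approximation on instances with $s$ constraints, where $b=\beta(s^{4r+10})$.*

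The proof is in Appendix A. Its idea is to present an instance to the learner by activating many copies of each constraint at random. If the learner's answer is far from optimal, almost every remaining task rejects it, and almost every remaining task accepts an optimal answer. The teacher can then announce a mistake while revealing almost nothing. A learner with a good mistake bound cannot allow this for long. After some short history it must approximate every instance well, and that history becomes part of the circuit.

**Corollary 1.** *For every language $\Gamma$, an efficient deterministic learner can make*

1. *$O(k\log m)$ mistakes if and only if MinCSP($\Gamma$) has an efficient constant-factor approximation;*
2. *$k(\log m)^{O(1)}$ mistakes if and only if it has an efficient polylogarithmic approximation;*
3. *$m^{O(1)}$ mistakes if and only if its instances with $\mathrm{OPT}=0$ can be solved efficiently.*

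*Proof.* The first two items follow from Propositions 1 and 3. For the third, Proposition 3 gives an approximation with a finite ratio, which must solve instances with $\mathrm{OPT}=0$.

In the other direction, follow TGLA and run the solver on all unrefuted links. If they can be satisfied together, the answer is valid. If they cannot, any trace refutes one of them. This gives at most $m-k$ mistakes. □

### 4.2. Bounds Polynomial in the Size of the Task

A bound such as $k^2\log m$ would still be useful for sparse tasks. Bounds of the form $\mathrm{poly}(k,\log m)$ are called *attribute-efficient*. They correspond to a quantitative form of robust satisfiability [26].

**Proposition 4.** *If $\Gamma$ has equality, the following are equivalent.*

*(a) An efficient deterministic learner makes at most $(k\ln m)^{O(1)}$ mistakes.*

*(b) An efficient randomized learner makes at most $(k\ln m)^{O(1)}$ mistakes in expectation, for every task and every fixed sequence of contexts and valid traces.*

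*(c) For some integer $c\ge1$, an efficient algorithm has the following guarantee. Given an integer $\kappa\ge1$ in unary and an instance with $s\ge3$ constraints and $\mathrm{OPT}\le W/(\kappa\ln s)^c$, it finds an assignment of cost at most $W/\kappa$.*

The proof is in Appendix B.

## 5. Examples with Specific Relations

### 5.1. Tasks That Copy and Select

Suppose that inputs may be related to observed nodes in any way, but to each other only by equality. Then $\Gamma$ consists of all unary tables and equality. MinCSP($\Gamma$) is the uniform labeling problem, which has a polynomial-time 2-approximation [18]. Algorithm 1 therefore runs in polynomial time and makes at most
$$\frac{k\ln(m/k)}{\ln(3/2)}\le1.71\,k\log_2(m/k)$$
mistakes. If no link joins two inputs, each input can be optimized separately. Then $\alpha=1$, and the bound meets Proposition 2 exactly.

### 5.2. Parity Tables

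Let $\Gamma_\oplus$ consist of the linear equations modulo 2 in at most three variables. A known task can be executed by Gaussian elimination, so TGLA runs in polynomial time with at most $m-k$ mistakes. Winnow learns to recognize valid inputs with $O(k\log m)$ mistakes, since invalidity is a disjunction of $k$ of the $m$ bits $[e\in V(x)]$. With unlimited computation, $k\log_2(m/k)$ mistakes suffice for acting as well. These advantages cannot be combined.

**Corollary 2.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient learner for $\Gamma_\oplus$, even a randomized one, makes $\mathrm{poly}(k,\log m)$ mistakes.*

*Proof.* Harsha et al. [11] show that the following is NP-hard under randomized polynomial-time reductions, for every constant $d$ and $\varepsilon=(\log n)^{-d}$. Given such equations in $n$ variables, of which a $1-\varepsilon$ fraction can be satisfied, satisfy a $1/2+\varepsilon$ fraction.

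Merge repeated equations into weights, so that $s=O(n^3)$. For $d=c+1$ and large $n$, the algorithm of Proposition 4(c) with $\kappa=3$ would satisfy two thirds of the weight. □

### 5.3. All Finite Languages on Two Values

Let $\Gamma$ be a finite set of nonempty tables over $\{0,1\}$. Khanna et al. [16] classify weighted MinCSP($\Gamma$), using reductions that preserve approximation ratios up to a constant. Their classes fall into the four groups below, where the first applicable row is used.

| Language | Efficiently attainable mistakes | Unattainable by efficient deterministic learners |
|---|---|---|
| 0-valid, 1-valid, 2-monotone or IHS-B | $O(k\log(m/k))$ | — |
| 2CNF | $O(k\log^{3/2}m)$ | $O(k\log m)$ |
| Affine, Horn or dual Horn | $m-k$ | $k\,2^{\log^{1-\varepsilon}m}$, for any $\varepsilon>0$ |
| All others | — | $m^{O(1)}$ |

The entries follow from Propositions 1 and 3 and Corollary 1, applied to these facts.

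- In the first row, MinCSP has a constant-factor approximation [16].
- In the second, it lies between Min UnCut and Min 2CNF Deletion [16], and so has an $O(\sqrt{\log s})$-approximation [2]. The negative entry assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ and uses NP-hardness of approximating Min UnCut within every constant. That hardness is the result of a recent preprint [22], and was earlier known under the Unique Games Conjecture [17].
- In the third, satisfiable instances are solvable in polynomial time, but approximation within $2^{\log^{1-\varepsilon}s}$ is NP-hard under quasi-polynomial reductions for every $\varepsilon>0$ [16]. The negative entry assumes that NP has no quasi-polynomial-size circuits.
- In the fourth, deciding whether $\mathrm{OPT}=0$ is NP-complete [16]. The negative entry assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

On larger finite domains, consider a finite language with equality and all singleton tables. If it has no near-unanimity polymorphism, then constant-factor approximation is NP-hard [5]. It then has no efficient deterministic learner with $O(k\log m)$ mistakes unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

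## 6. Extensions

### 6.1. Sequences of Services

Suppose that every valid sequence of calls can be continued, and that the teacher corrects the first invalid call in the context where it occurred. Treat each call as an episode, with earlier inputs regarded as observed and the links of other calls idle. Proposition 1 then holds with $k$ and $m$ counted over the whole task.

### 6.2. Changing Tasks

Walsh et al. adapt TGLA to changing services but give up its mistake bound. In our setting, the weight-sharing idea of [3,12] preserves one. Let the task change between episodes, and let $K$ be its initial size plus the number of later link insertions.

**Proposition 5.** *After each update of Algorithm 1, replace every $w_e$ by $(1-\rho)w_e+\rho$, where $\rho=1/(8\alpha m)$. The resulting learner makes at most $4\alpha K\ln(8\alpha m^2)$ mistakes.*

*Proof.* The total weight remains at most $m$, so all weights lie in $[\rho,m]$ between episodes. At a mistake, each link in the current task loses at most $2\rho$ from $\ln w_e$. At least one also gains $\ln(1+1/\alpha)\ge1/(2\alpha)$. The net gain over these links is at least $1/(4\alpha)$. During each of the $K$ periods that a link spends in the task, its net gain is at most $\ln(m/\rho)$. □

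## 7. Related Work

The closest algorithm is that of Joshi et al. [14], who learn from demonstrations with at most $\log_2|\mathcal H|$ mistakes for a finite hypothesis class $\mathcal H$. Here that gives $\log_2\binom mk$, using one weight per possible task and exact optimization. Pour, Mansouri and Ben-David [23] characterize optimal deterministic mistake bounds by tree dimensions, and Hanneke et al. [10] study the PAC setting. These characterizations do not account for computation. Our protocol is the mistake-known model of [23], with traces withheld after successes. Our converses also hold in their model, because the proofs use only runs in which every episode is a mistake.

Online inverse optimization [4,9] learns an objective from demonstrated solutions, taking the forward optimization as given. Kakade, Kalai and Ligett [15] turn approximation algorithms into online algorithms with approximate regret. In Proposition 1, all but finitely many answers are exactly valid, and the ratio appears only in the number of traces. Ivanyos et al. [13] relate hidden constraint problems to ordinary ones in a different model, where the instance is fixed and an oracle names a violated constraint.

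For classification, gaps between efficient and unrestricted sample complexity are known under cryptographic [24] and average-case [6] assumptions. A worst-case assumption suffices here because the learner must output an assignment.

Our proofs borrow three techniques. Using a teacher's answers as advice goes back to student–teacher arguments [19]. Fixing coordinates to restore density comes from communication lifting [8]. Encoding all instances on fixed scopes is the idea behind universal factor graphs [7].

## 8. Conclusions

For sparse tasks, the traces that an efficient apprentice needs depend on how well it can choose inputs under contradictory constraints. Solving consistent constraints is necessary and sufficient for a bound polynomial in the number of candidate links. Constant-factor approximation is necessary and sufficient for a deterministic bound of $O(k\log m)$.

The converses produce circuits rather than uniform algorithms. We have not determined whether the factor $\log b$ in Proposition 3 is needed, or whether that proposition extends to randomized learners.

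## Appendix

## A. Proof of Proposition 3

We start with a lemma about large families of tasks. Let $\mathcal A$ be a finite set. A nonempty family $\mathcal F\subseteq[N]^{\mathcal A}$ is *spread* if a uniformly random $h\in\mathcal F$ satisfies
$$\Pr[h_J=u]\le N^{-|J|/2}\qquad\text{for all }J\subseteq\mathcal A,\ u\in[N]^J.$$

**Lemma 1.** *Let $\mathcal F$ be spread, and let $q\ge1$ be an integer with $N\ge4q^2$. Mark each pair $(B,i)\in\mathcal A\times[N]$ independently with probability $p_B$, and put $\lambda=\sum_Bp_B$. Let $Z$ be the fraction of $h\in\mathcal F$ for which no pair $(B,h_B)$ is marked. Then $\Pr[Z>2e^{-\lambda/2}]\le2^{-q}$.*

*Proof.* Draw $h^1,\dots,h^q$ independently and uniformly from $\mathcal F$. Let $I_{t,B}$ indicate that $h^t_B\in\{h^1_B,\dots,h^{t-1}_B\}$. Averaging over the marks first gives
$$\mathbb E Z^q=\mathbb E\prod_B(1-p_B)^{|\{h^1_B,\dots,h^q_B\}|}=\mathbb E\prod_{t=1}^q\prod_B(1-p_B+p_BI_{t,B}).$$

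Condition on $h^1,\dots,h^{t-1}$. For each $J\subseteq\mathcal A$, spreadness bounds the expectation of $\prod_{B\in J}I_{t,B}$ by $q^{|J|}N^{-|J|/2}\le2^{-|J|}$. Expanding the product over $B$, the $t$-th factor has conditional expectation at most
$$\sum_{J\subseteq\mathcal A}\ \prod_{B\notin J}(1-p_B)\prod_{B\in J}\frac{p_B}2=\prod_B\Big(1-\frac{p_B}2\Big)\le e^{-\lambda/2}.$$
Hence $\mathbb EZ^q\le e^{-q\lambda/2}$, and Markov's inequality gives the claim. □

*Proof of Proposition 3.* It suffices to build a circuit of size polynomial in $\ell$ for instances with $s$ constraints and length at most $\ell$. Their variables may be named $1,\dots,rs$, and their total weight is at most $2^\ell$. For bounded $s$, exhaustive search takes polynomial time, so assume that $s$ is large.

**The schema.** There are $rs$ input nodes. A *slot* is a pair $(j,\sigma)$, where $j\in[s]$ and $\sigma$ is a scope. There are at most $r^{r+1}s^{r+1}$ slots, and we add unused ones to make their number $S=s^{r+2}$. Each slot has $s^{r+3}$ *blocks*. Each block consists of $N=s^{2r+5}$ links with the scope of its slot. Thus $m=N^2=s^{4r+10}$ and $b=\beta(m)$.

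Let $g$ be the least positive integer with $e^{g/2}\ge200bg$, and set
$$\alpha=200bg,\qquad T=\lfloor5bgS\ln N\rfloor.$$
Then $g=O(\log b)=O(\log s)$, so we may assume $g\le s/2$. Also, $T$ is polynomial in $s$.

**States.** Each block is *unused*, *open* or *closed*. A *state* consists of:

- a history in which every episode was announced as a mistake;
- a set $\mathcal A$ of open blocks, exactly $g$ in each slot;
- one chosen link in each closed block;
- a spread family $\mathcal F\subseteq[N]^{\mathcal A}$.

For $h\in\mathcal F$, let $H(h)$ consist of the chosen links together with link $h_B$ of each open block $B$. We require that the history be a correct run of the learner on every task $H(h)$. That is, all its answers were invalid and all traces were valid. We also require that links in unused blocks have always been idle. Initially the history is empty, no block is closed, and $\mathcal F=[N]^{\mathcal A}$.

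**Presenting an instance.** A *query* is an instance together with a power of two $\theta$ satisfying
$$\max(1,\alpha\,\mathrm{OPT})\le\theta\le\alpha2^{\ell+1}.$$
Let constraint $j$ have scope $\sigma_j$, table $R_j$ and weight $w_j$. Put $p_j=\min(1,w_j/\theta)$.

Form a random context on the instance's domain as follows. For each $j$, *activate* each link in the open blocks of slot $(j,\sigma_j)$ independently with probability $p_j$, giving it the table $R_j$. All other links are idle. The probabilities are dyadic, so they can be sampled exactly.

Give this context to the learner after the state's history, and read its answer $x$ as an assignment to the instance. Call the state *useful* if, for every query, $\mathrm{cost}(x)<\theta$ with probability at least $1/2$.

**A useful state gives an approximation.** Suppose that a useful state has fewer than $T$ episodes. Hard-wire its history and its set of open blocks, both of polynomial length. Given an instance, try every power of two $\theta\in[1,\alpha2^{\ell+1}]$, repeating each $\ell+2$ times from the same history. Return the cheapest answer.

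The least $\theta$ that forms a query equals $1$ if $\mathrm{OPT}=0$, and is less than $2\alpha\,\mathrm{OPT}$ otherwise. Costs are integers, so the result is a $2\alpha$-approximation with probability at least $1-2^{-\ell-2}$. There are fewer than $2^{\ell+1}$ instances, so one setting of the random bits works for all of them, as in [1]. This gives the required circuit, since $2\alpha=O(b\log b)$.

Assume from now on that no state with fewer than $T$ episodes is useful. We will force $T$ mistakes.

**Forcing one mistake.** In the current state, take a query for which $\mathrm{cost}(x)\ge\theta$ with probability greater than $1/2$. Let $y$ be an optimal assignment.

Consider a set $U\subseteq[s]$ of constraints with total weight at least $\theta$. Then $\sum_{j\in U}p_j\ge1$. Apply Lemma 1 with $q=s+3$, marking the activated links that belong to constraints in $U$. Here $\lambda\ge g$, so $2e^{-\lambda/2}\le1/(100b)$. An input that violates exactly the constraints in $U$ is valid for $H(h)$ precisely when $h$ avoids these marks. By a union bound over the at most $2^s$ sets $U$, with probability at least $7/8$:

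(i) every input of cost at least $\theta$ is valid for at most a $1/(100b)$ fraction of $\mathcal F$.

For each fixed $h$, the probability that $y$ is invalid for $H(h)$ is at most $g\cdot\mathrm{OPT}/\theta\le1/(200b)$. By Markov's inequality, with probability at least $7/8$:

(ii) $y$ is invalid for at most a $1/(25b)$ fraction of $\mathcal F$.

Some context therefore satisfies (i), (ii) and $\mathrm{cost}(x)\ge\theta$. Play that context, announce a mistake and show $y$. Delete from $\mathcal F$ every $h$ for which $x$ is valid or $y$ is invalid. At most a $1/(20b)$ fraction is deleted. Consequently the *deficiency*
$$\Delta=|\mathcal A|\ln N-\ln|\mathcal F|\ge0$$
increases by at most $1/(10b)$.

**Restoring the state.** While $\mathcal F$ is not spread, choose $J$ and $u$ with $\Pr[h_J=u]>N^{-|J|/2}$. The set $J$ is nonempty. Close its blocks, with chosen links $u$, and open a set $J'$ of unused blocks to replace them in the same slots. Replace $\mathcal F$ by
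$$\{h_{\mathcal A\setminus J}:h\in\mathcal F,\ h_J=u\}\times[N]^{J'}.$$

The new blocks have always been idle, so the history remains correct for every task in the new family. The number of open blocks is unchanged, while $|\mathcal F|$ grows by a factor greater than $N^{|J|/2}$. Thus $\Delta$ falls by more than $\frac12\ln N$ for each block closed. The loop therefore ends, and it ends in a state.

**Counting.** Initially $\Delta=0$. Over $T$ episodes its increases total at most $T/(10b)\le\frac12gS\ln N$. Hence at most $gS$ blocks are ever closed. No slot needs more than $g+gS\le s^{r+3}$ blocks, so the supply suffices.

After $T$ episodes, choose any $h\in\mathcal F$. The task $H(h)$ has $k\le2gS$ links, and the learner has made $T$ mistakes on it. Its guarantee permits at most
$$bk\ln m\le4bgS\ln N<T,$$
a contradiction. □

## B. Proof of Proposition 4

The tasks in Appendix A are larger than the instance being solved. To refute bounds polynomial in $k$, we need much smaller tasks. We obtain them from a schema with only logarithmically more links than the instance has constraints.

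**Lemma 2.** *Let $\Gamma$ have equality. For every $Q\ge3$ there is a schema with $Q\le m=O(Q\log Q)$ links and the following property. Every unweighted instance with at most $Q$ constraints can be converted in polynomial time into a context such that*

1. *an assignment of cost $v$ gives an input that violates $v$ links;*
2. *an input that violates $v$ links gives, in polynomial time, an assignment of cost at most $2v$.*

*Proof.* Let $P$ be the least power of two with $P\ge rQ$. A Beneš network has $P$ sources, $P$ sinks and $O(P\log P)$ edges. Every bijection from sources to sinks is realized by vertex-disjoint paths, which can be found in polynomial time [20].

Use its vertices as input nodes and its edges as binary links. Number the sinks, and add a link between any two whose numbers differ by $2^i$ for some $i\ge0$. For each $j\le Q$, reserve $r$ sources, and for each $i\le r$ add a link whose scope is the first $i$ of them.

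Given an instance, put the table of constraint $j$ on its reserved link of matching arity. Each occurrence of a variable now has its own source. Route these sources so that the occurrences of each variable end in one interval of sinks. Put equality on the edges of these paths and on the links within each interval. Leave the other links idle. Copying values along the paths proves the first claim.

For the second claim, assign each variable the most frequent value in its interval. Consider an interval of length $d$ in which $f$ sinks differ from that value. Every sink disagrees with at least $f$ others, so at least $df/2$ unordered pairs disagree.

Connect each pair of sinks $i<i'$ in the interval by taking the steps in the binary expansion of $i'-i$, smallest first. This route stays in the interval. A given link lies on at most $d$ routes, because the link and the difference $i'-i$ together determine $i$. Every disagreeing pair has a violated link on its route. So at least $f/2$ links within the interval are violated.

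If the decoded assignment violates a constraint, then the constraint's own link is violated, or one of its paths contains a violated link, or one of its sinks differs from the decoded value. Different constraints have disjoint paths and sinks. The cost is therefore at most $2v$. □

*Proof of Proposition 4.* Clearly (a) implies (b).

**(c) implies (a).** Work in phases with $\kappa=4,8,16,\dots$. In each phase, reset all weights to $1$ and put $\eta=\lceil\kappa\ln m\rceil^{-c}$. Run Algorithm 1 with the selector from (c) and the multiplier $1+\eta$. End the phase when it has had more than $(\kappa\ln m)/\eta$ mistakes.

Consider a mistake made when the total weight is $W$. If $w(V(y))\ge\eta W$, the total does not increase. Otherwise $\mathrm{OPT}<\eta W$, so the selector guarantees $w(V(x))\le W/\kappa$. The total then grows by a factor of at most $1+\eta/\kappa$. After $M$ mistakes in a phase with $\kappa\ge4k$, we have
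$$e^{M\eta/2}\le(1+\eta)^M\le\prod_{e\in H}w_e\le\big(me^{M\eta/\kappa}\big)^k\le m^ke^{M\eta/4}.$$
Thus $M\le(4k\ln m)/\eta$, and this phase never ends. Only phases with $\kappa<8k$ occur, so there are $O((k\ln m)^{c+1})$ mistakes in all. The learner is efficient because the weights have length polynomial in the history.

**(b) implies (c).** Let the expected number of mistakes be at most $(k\ln m)^a$ for an integer $a\ge1$. Fix $s$, $\kappa$ and a length bound $\ell$. As before, we may assume that $s$ is large. Put
$$c=4a+2,\qquad z=\kappa\ln s,\qquad Q=2\kappa s,\qquad T=\lfloor z^c/(8\kappa)\rfloor.$$
Call an instance *promised* if it has $s$ constraints, length at most $\ell$, $W>0$ and $\mathrm{OPT}\le W/z^c$. The case $W=0$ is trivial.

Given a promised instance, replace constraint $j$ by $\lfloor Qw_j/W\rfloor$ unweighted copies and apply Lemma 2. This gives a context. An optimal assignment gives an input that violates at most $Q/z^c$ links, which we use as the trace for that context.

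Call an input *good* if it violates at most $s/2$ links. A good input decodes to an assignment that violates at most $s$ copies. Rounding loses less than one copy per constraint, so the original cost is at most $2sW/Q=W/\kappa$.

To *replay* a list of promised instances, run the learner on their contexts in order, each time announcing a mistake and showing the trace. Call the list *useful* if, for every promised instance, replaying the list and then presenting that instance's context yields a good input with probability at least $1/(4T)$.

A useful list of length less than $T$ gives the circuit required in (c). Hard-wire the list, repeat the experiment $4T(\ell+2)$ times, and return the cheapest decoded assignment. The random bits can be fixed as in Appendix A.

Suppose that no such list exists. By repeatedly appending an instance that witnesses this, we obtain a list of length $T$ in whose replay each answer is good with probability less than $1/(4T)$. With probability at least $3/4$, none of the answers is good.

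The $T$ traces together violate at most $TQ/z^c\le s/4$ links. Let $L$ be the set of all other links. Independently of the learner's random tape, form a task $H$ from
$$k'=\lceil(4m/s)\ln(4T)\rceil$$
independent uniform draws from $L$. All the traces are valid for $H$. An answer that is not good violates more than $s/4$ links of $L$, so it is valid with probability at most $(1-s/(4m))^{k'}\le1/(4T)$.

With probability at least $1/2$, every answer in the replay is therefore invalid for $H$. On this event, the true run on task $H$ with the same random tape coincides with the replay and has $T$ mistakes. Hence some fixed task with at most $k'$ links causes at least $T/2$ mistakes in expectation.

Since $\kappa\le z$ and $\ln(\kappa s)\le z$, we have $m/s=O(z^2)$, $\ln m=O(z)$ and $\ln(4T)=O(z)$. The learner's guarantee thus permits only $(k'\ln m)^a=O(z^{4a})$ expected mistakes. But $T\ge\lfloor z^{4a+1}/8\rfloor$ and $z\ge\ln s$, which is a contradiction for large $s$. □

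## References

[1] L. Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

[2] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[3] P. Auer and M. K. Warmuth. Tracking the best disjunction. *Machine Learning*, 32, 1998.

[4] A. Bärmann, A. Martin, S. Pokutta, and O. Schneider. An online-learning approach to inverse optimization. arXiv:1810.12997, 2018.

[5] V. Dalmau, A. Krokhin, and R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. arXiv:1610.01019, 2016.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[7] U. Feige and S. Jozeph. Universal factor graphs. In *ICALP*, 2012.

[8] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. In *FOCS*, 2017.

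[9] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, and D. P. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[10] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

[11] P. Harsha, S. Khot, E. Lee, and D. Thiruvenkatachari. Improved 3LIN hardness via linear label cover. In *APPROX/RANDOM*, 2019.

[12] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[13] G. Ivanyos, R. Kulkarni, Y. Qiao, M. Santha, and A. Sundaram. On the complexity of trial and error for constraint satisfaction problems. In *ICALP*, 2014.

[14] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

[15] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 39(3), 2009.

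[16] S. Khanna, M. Sudan, L. Trevisan, and D. P. Williamson. The approximability of constraint satisfaction problems. *SIAM Journal on Computing*, 30(6), 2001.

[17] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1), 2007.

[18] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49(5), 2002.

[19] J. Krajíček, P. Pudlák, and G. Takeuti. Bounded arithmetic and the polynomial hierarchy. *Annals of Pure and Applied Logic*, 52, 1991.

[20] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*, Section 3.2. Morgan Kaufmann, 1992.

[21] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

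[22] OpenAI. Constant-factor hardness of Min-UnCut. Preprint, github.com/openai/math, September 2026.

[23] A. F. Pour, F. Mansouri, and S. Ben-David. Learning with multiple correct answers: regret bounds under different feedback models. arXiv:2602.09402, 2026.

[24] R. A. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60(1), 2000.

[25] T. J. Walsh, M. L. Littman, and A. Borgida. Learning web-service task descriptions from traces. *Web Intelligence and Agent Systems*, IOS Press, 2011 version.

[26] U. Zwick. Finding almost-satisfying assignments. In *STOC*, 1998.
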